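# Memory and data length needed for the on-line estimation of a Lipschitz constant under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to estimate a Lipschitz constant within $\eta$ when only $S$ bits are kept between samples. We assume a scalar output, a fixed dimension $d$, independent uniform regressors, uniform noise, known upper bounds on the slope and on the noise, and at least logarithmic memory. For functions with bounded second derivatives the answer is $\eta^{-(d+2)}(1+\eta^{-d}/S)$. For functions that are only Lipschitz, where the constant is defined with an additive tolerance $\rho$, it is $(\eta\rho)^{-(d+1)}(1+Q/S)$. We identify $Q$ for every norm. It has order $\rho^{-d}\eta^{-(d-1)/2}$ for the 2-norm and $\rho^{-d}\eta^{-(d-1)}$ for the $\infty$-norm.

## 1 Introduction

The controller of Tanaskovic, Fagiano, Novara and Morari [1] updates its Lipschitz constants by comparing each new measurement with the last $\overline N$ ones. The horizon $\overline N$ is there to save memory, but the convergence statement [1, Lemma 4.1] lets it become infinite. This note asks how much extra data a finite memory costs, and whether a window is a good way of using it.

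For random data we give an estimator and a lower bound for all estimators, and the two agree up to logarithmic factors (Theorem 4.2). The window is polynomially worse than the optimum. The choice of norm, which plays no role in the stability analysis of [1], changes the exponent of the memory requirement when the function is only Lipschitz. For deterministic dense data, logarithmic memory suffices to reach any given accuracy and tolerance eventually.

The off-line estimates behind [1] come from [2, 3], and Calliess [4] studies an on-line version that stores all the data. The closest result we know is due to Huang, Roberts and Calliess [5], who determine the sample complexity for smooth functions, without noise or with Gaussian noise, when memory is unrestricted. We know of no earlier trade-off between memory and data length for this problem. The techniques that we borrow are credited where they are used.

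## 2 Problem formulation

We consider the regression model for which Algorithms 2 and 3 of [1] are stated, with a scalar output:
$$z_t=f(\xi_t)+o_t,\qquad \xi_t\in\Xi\doteq[0,1]^d,\qquad |o_t|\le\varepsilon .$$
Both $f$ and $\varepsilon\in(0,1]$ are unknown. We fix a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $d$ and on the norm. They may change from line to line.

**Assumption 1.** The function $f$ belongs to the set $\mathcal F_1$ of 1-Lipschitz functions on $\Xi$ with $|f(0)|\le1$.

**Assumption 2.** The pairs $(\xi_t,o_t)$ are independent and uniform on $\Xi\times[-\varepsilon,\varepsilon]$.

Assumption 2 is in force except where deterministic data are mentioned. We write $\mathcal F_2$ for the $C^2$ functions in $\mathcal F_1$ whose Hessian has spectral norm at most 1.

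**Definition 2.1.** The Lipschitz constant with tolerance $\rho\ge0$ is
$$\gamma_\rho(f)\doteq\min\{\gamma\ge0:\ |f(p)-f(q)|\le\rho+\gamma\|p-q\|\ \ \forall p,q\in\Xi\}.$$

The usual constant is $\gamma_0$. It cannot be estimated uniformly over $\mathcal F_1$, because a narrow spike may never be sampled. For $\rho>0$ and dense data, $\gamma_\rho$ is the limit of the off-line estimate with the inflated noise bound $\varepsilon+\rho/2$,
$$\max_{\xi_t\ne\xi_{t'}}\frac{(|z_t-z_{t'}|-2\varepsilon-\rho)_+}{\|\xi_t-\xi_{t'}\|}.\tag{1}$$
It also gives valid set membership bounds, since $|f(\xi)-z_t|\le\varepsilon+\rho+\gamma_\rho\|\xi-\xi_t\|$.

**Definition 2.2.** An *estimator with $S$ bits* has at most $2^S$ states. Its next state is a measurable function of the time, the current state, the current sample and fresh random numbers. Its output is a function of the time and the state. Tables fixed at design time are not counted as memory.

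**Problem 2.1.** Find the least $T=T^*(S)$ for which an estimator with $S$ bits, after $T$ samples, has error at most $\eta$ with probability at least $2/3$, for every $\varepsilon$ and every $f$ in the class. We treat two cases.

| Case | Class | Target | $T_0$ | $Q$ | $L$ |
|---|---|---|---|---|---|
| I | $\mathcal F_1$ | $\gamma_\rho$ | $(\eta\rho)^{-(d+1)}$ | $\rho^{-d}/V(\eta)$ | $\log(1/(\eta\rho))$ |
| II | $\mathcal F_2$ | $\gamma_0$ | $\eta^{-(d+2)}$ | $\eta^{-d}$ | $\log(1/\eta)$ |

Throughout, $\eta$ and $\rho$ are positive and below a sufficiently small constant. The last three columns define the quantities in which the answer is expressed, with
$$K(a,\eta)\doteq\{y:\|a+y\|+\|a-y\|\le2+2\eta\},\qquad V(\eta)\doteq\inf_{\|a\|=1}\operatorname{vol}K(a,\eta).$$
The set $K(a,\eta)$ is a symmetric convex body. It consists of the points through which one can travel from $a$ to $-a$ with relative detour at most $\eta$.

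**Lemma 2.1.** For every norm, $c\eta^{d-1}\le V(\eta)\le C\eta^{(d-1)/2}$. The upper order is attained by the 2-norm and the lower order by the $\infty$-norm. Moreover, $V(\theta\eta)\ge\theta^dV(\eta)$ for $0<\theta\le1$.

*Proof.* We have $[-a,a]+\eta B\subseteq K(a,\eta)\subseteq(1+\eta)B$, which gives the lower bound. For the 2-norm, $K(a,\eta)$ is an ellipsoid with one semi-axis $1+\eta$ and $d-1$ semi-axes $\sqrt{2\eta+\eta^2}$.

For a general norm, take the unit vector $a$ of largest Euclidean length. Then $\|y\|\ge\|y\|_2/\|a\|_2$ for all $y$, so $K(a,\eta)$ lies in such an ellipsoid scaled by $\|a\|_2$. For the $\infty$-norm and $a=(1,\dots,1)$, every $y\in K(a,\eta)$ satisfies $\max_jy_j-\min_jy_j\le2\eta$, so the volume is $O(\eta^{d-1})$. Finally, convexity of the norm gives $\theta K(a,\eta)\subseteq K(a,\theta\eta)$. ∎

## 3 On-line estimation method

Sections 3.1–3.3 concern Case I, and we set $h\doteq\eta\rho/40$. Instead of comparing samples with each other, we compare each sample with fixed relay points. This use of auxiliary points follows the Euclidean Steiner spanners of Le and Solomon [6].

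### 3.1 Relay points

**Lemma 3.1.** There is a set $W$ of at most $CQL$ points, each of norm at most $C$, with the following property. For all $p,q\in\Xi$ with $\|p-q\|\ge\rho$, some $w\in W$ satisfies
$$\|p-w\|+\|w-q\|-\|p-q\|\le h.\tag{2}$$

*Proof.* A relay for a sub-segment of $[p,q]$ also serves $[p,q]$, so we may assume $\|p-q\|=\rho$. Take an $h/8$-net of $\Xi$ with $O(h^{-d})$ points. Moving $p,q$ to nearest net points $p',q'$ changes the left side of (2) by at most $h/2$, and $\Delta\doteq\|p'-q'\|\in[\rho/2,2\rho]$.

The points with detour at most $h/2$ for $p',q'$ include
$$\tfrac12(p'+q')+\tfrac{\Delta}{2}K\big((p'-q')/\Delta,\ \eta/160\big).$$
By Lemma 2.1 this set has volume at least $c/Q$. There are $O(h^{-2d})$ such sets, all inside a fixed ball. By the union bound, $CQL$ independent uniform points of that ball meet all of them with positive probability. ∎

### 3.2 Testing a candidate constant

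We divide time into epochs. An epoch is *complete* if, for every $p\in\Xi$, its samples with $\|\xi_t-p\|\le h$ include one with $o_t\ge\varepsilon-h$ and one with $o_t\le-\varepsilon+h$. For $\gamma\in[0,1]$ and $t$ ranging over an epoch, let
$$D(w,\gamma)\doteq\Big\lfloor\max_t\,(z_t-\gamma\|\xi_t-w\|)\Big\rfloor_h-\Big\lceil\min_t\,(z_t+\gamma\|\xi_t-w\|)\Big\rceil_h ,$$
where the brackets round down and up to multiples of $h$. Apart from the noise bound, the two terms are the envelopes of Milanese and Novara [2] evaluated at $w$. Rounding commutes with the maximum and the minimum, so they can be updated recursively with $O(L)$ bits.

The triangle inequality gives, for every epoch,
$$D(w,\gamma)\le2\varepsilon+\max_{p,q}\big(f(p)-f(q)-\gamma\|p-q\|\big).\tag{3}$$
For a complete epoch and all $p,q\in\Xi$,
$$D(w,\gamma)\ge2\varepsilon+f(p)-f(q)-\gamma(\|p-w\|+\|w-q\|)-8h.\tag{4}$$
Indeed, each of the two terms loses at most $h$ through each of the function value, the noise, the distance and the rounding. In particular, the estimate $\hat\varepsilon\doteq D(0,1)/2$ from a complete epoch satisfies
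$$2\varepsilon-8h\le2\hat\varepsilon\le2\varepsilon.\tag{5}$$
We *reject* $\gamma$ if $D(w,\gamma)>2\hat\varepsilon+\rho+8h$ for some $w\in W$. Different relays may use different epochs.

**Lemma 3.2.** Let (5) hold and let the epochs be complete. Then no $\gamma\ge\gamma_\rho$ is rejected, and every $\gamma\le\gamma_\rho-\eta/2$ is rejected.

*Proof.* In the first case, (3) gives $D\le2\varepsilon+\rho\le2\hat\varepsilon+\rho+8h$. In the second case $\gamma_\rho>0$, so some pair satisfies $f(p)-f(q)=\rho+\gamma_\rho\|p-q\|$. Since $f$ is 1-Lipschitz, $\|p-q\|\ge\rho$. For the relay of this pair, (2) and (4) give
$$D\ge2\varepsilon+\rho+\eta\rho/2-9h\ge2\hat\varepsilon+\rho+11h.\qquad∎$$

### 3.3 Summary of the algorithm

**Algorithm 1** (with batch size $k$).

1. Compute $\hat\varepsilon$ in one epoch. Set $\gamma^-=0$ and $\gamma^+=1$.
2. Set $\gamma=(\gamma^-+\gamma^+)/2$. Test $\gamma$, treating $k$ relays in each epoch.
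3. If $\gamma$ is rejected, set $\gamma^-=\gamma$. Otherwise set $\gamma^+=\gamma$.
4. If $\gamma^+-\gamma^->\eta/2$, go to step 2. Otherwise return $\hat\gamma=\gamma^-$.

If all epochs are complete, Lemma 3.2 preserves the inequalities $\gamma^-\le\gamma_\rho\le\gamma^++\eta/2$. Hence
$$\gamma_\rho-\eta\le\hat\gamma\le\gamma_\rho.\tag{6}$$

**Lemma 3.3.** In Case I, if $S\ge CL$, then $T^*(S)\le CT_0L^2(1+QL^2/S)$.

*Proof.* The algorithm uses $O(kL)$ bits, so we can take $k=\lfloor cS/L\rfloor\ge1$. It then runs for $O(L(1+QL^2/S))$ epochs. Partition $\Xi$ into $O(h^{-d})$ equal cubes of diameter at most $h$. An epoch of length $m$ is incomplete with probability at most $Ch^{-d}\exp(-cmh^{d+1})$. With $m=\lceil CT_0L\rceil$, all epochs are complete with probability at least $2/3$. ∎

The excitation hypothesis of [1, Assumption 5] is a density condition with no rate, so no fixed epoch length works under it. However, the noise estimate can certify that an epoch is complete.

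**Proposition 3.1.** Replace Assumption 2 by the requirement that the sequence $(\xi_t,o_t)$ be dense in $\Xi\times[-\varepsilon,\varepsilon]$. Then a deterministic estimator with $O(L)$ bits satisfies (5) and (6) at all sufficiently large times.

*Proof.* Let $h'=h/13$. Maintain $2\hat\varepsilon_t=D(0,1)$ over all samples seen so far, with $h'$ in place of $h$. Then $2\hat\varepsilon_t\le2\varepsilon$ always, and eventually $2\hat\varepsilon_t\ge2\varepsilon-8h'$.

An epoch now visits in turn the points of an $h'$-net of $\Xi$ of size $O(h^{-d})$. At each point it tracks the largest and smallest outputs of new samples within distance $h'$, rounded down and up to multiples of $h'$. It moves on when their difference is at least $2\hat\varepsilon_t-3h'$. Every tail of the data is dense, so each wait ends.

Once $2\hat\varepsilon_t\ge2\varepsilon-8h'$, the two samples that end a wait have outputs differing by at least $2\varepsilon-11h'$. Their noises differ by at least $2\varepsilon-13h'$, so they lie within $h$ of $\varepsilon$ and $-\varepsilon$. Thus all late epochs are complete. Repeat the bisection of Algorithm 1 indefinitely, with $k=1$ and the current $\hat\varepsilon_t$, and report the last finished result. ∎

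### 3.4 Smooth functions

**Lemma 3.4.** In Case II, if $S\ge CL$, then $T^*(S)\le CT_0L^2(1+QL/S)$.

*Proof.* Partition $\Xi$ into cubes of side $s$, where $s$ is comparable to a small constant multiple of $\eta$. In a cube with lowest corner $v_0$, put $v_j=v_0+(s/2)e_j$ for $1\le j\le d$, and $g^*=\nabla f(v_0)$. We refine an estimate $g$ of $g^*$, starting from $g=0$.

During an epoch, compute for $0\le j\le d$ the maximum $A_j$ of $z_t-g\cdot\xi_t$ over the samples in the box $v_j+[0,s/(8d)]^d$, rounded down to a multiple of $s^2$. Suppose that each box receives a sample with $o_t\ge\varepsilon-s^2$. With $\delta=\|g-g^*\|_\infty$, Taylor's formula gives
$$\big|A_j-\big(f(v_0)-g^*\cdot v_0+\varepsilon\big)-(g^*-g)\cdot v_j\big|\le s\delta/8+Cs^2.$$
The update $g_j\leftarrow g_j+2(A_j-A_0)/s$ therefore leaves an error of at most $\delta/2+Cs$. After $O(L)$ epochs the error is $O(s)$. Since $\gamma_0=\max_\Xi\|\nabla f\|_*$, the largest final value of $\|g\|_*$ over the cubes is within $\eta$ of $\gamma_0$.

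Each cube needs $O(L)$ bits, with stored numbers clipped to a fixed range. We treat $\lfloor cS/L\rfloor$ cubes at a time, which takes $O(L(1+QL/S))$ epochs in total. If the epochs have length $\lceil Cs^{-(d+2)}L\rceil$, all the required samples arrive with probability at least $2/3$, by the union bound. ∎

## 4 Limits imposed by the memory

### 4.1 A lower bound for functions lying between two others

Under bounded noise, a departure from one known function is detected by a single sample outside its noise band. This needs almost no memory, so arguments built on one fixed reference distribution, such as [7], do not apply directly. We use many reference functions instead.

The resulting problem resembles set disjointness with input bits drawn at random with replacement. In that model, Raz and Zhan [8] treat zero-error computation, and Dinur [9] treats bounded error for majority and for functions of large total influence. Our proof combines the information and Hellinger distance method of [10] with a random partition of time. Random interval partitions are used for a different streaming problem in [11].

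Let $\varepsilon=1$, let $f_0$ be continuous, and let $\Xi_1,\dots,\Xi_n$ be disjoint measurable subsets of $\Xi$. Consider continuous functions $\psi_i^0,\psi_i^*,\psi_i^1$ that vanish outside $\Xi_i$ and satisfy
$$\psi_i^0\le\psi_i^*\le\psi_i^1\le\psi_i^0+2,\qquad\int_\Xi(\psi_i^1-\psi_i^0)\le\lambda.\tag{7}$$
For $x\in\{0,1\}^n$ put
$$f_x=f_0+\sum_j\psi_j^{x_j},\qquad f_{x,i}=f_0+\psi_i^*+\sum_{j\ne i}\psi_j^{x_j}.$$

For laws on a finite set, write $\mathcal H^2(P,P')=1-\sum\sqrt{PP'}$. We use the standard facts that $\mathcal H$ is a metric, that $\mathrm{TV}\le\sqrt2\,\mathcal H$, and that $2\mathcal H^2\le\mathrm{KL}$. Also, if $Z_1,\dots,Z_n$ are independent and $M$ takes at most $2^{S'}$ values, the mutual informations satisfy
$$\sum_i\mathrm I(M;Z_i)\le S'.\tag{8}$$
The next lemma is an elementary form of an estimate from [12].

**Lemma 4.1.** Let $P,P'$ be the laws of two finite Markov chains $(M_0,\dots,M_r)$ with the same initial law and with transition kernels $P_k,P_k'$. Let
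$$\Sigma=\sum_k\mathcal H^2\big(P_k(\cdot|M_{k-1}),P'_k(\cdot|M_{k-1})\big).$$
Then $\mathrm{TV}(P,P')\le\sqrt{2\delta}+P(\Sigma>\delta)$ for $0<\delta<1$.

*Proof.* Let $P''$ use $P'_k$ as long as the first $k$ terms of $\Sigma$ sum to at most $\delta$, and $P_k$ afterwards. From a history with unused budget $\beta$, the continuations under $P$ and $P''$ have affinity $1-\mathcal H^2\ge1-\beta$. This follows by backward induction, since $(1-y)(1-\beta+y)\ge1-\beta$ for $0\le y\le\beta$. Hence $\mathrm{TV}(P,P'')\le\sqrt{2\delta}$. On paths with $\Sigma\le\delta$ we have $P'=P''$. The claim follows from $\mathrm{TV}(P,P')=\sum(P-P')_+$. ∎

**Theorem 4.1.** Suppose that an estimator with $S$ bits, after $T$ samples, returns 0 with probability at least $2/3$ under every $f_x$, and returns 1 with probability at least $2/3$ under every $f_{x,i}$. Then $\lambda T\ge1/3$ and, for an absolute constant $c_0>0$,
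$$\lambda T\,\big(S+\log_2(T+1)\big)\log(2+\lambda T)\ge c_0n.$$

*Proof.* The laws of one sample under $f_x$ and $f_{x,i}$ are within $\lambda$ in total variation, so $\lambda T\ge1/3$.

*Step 1: continuous time.* Add a sample counter to the state, and freeze the state after $T$ samples. The estimator now needs no clock, and it has at most $2^{S'}$ states, where $S'=S+\log_2(T+1)$.

Take a Poisson process of intensity $1/2$ on $[0,\infty)\times\Xi\times\mathbb R$, the first coordinate being time. Under $f$, feed the estimator the points that lie in the band $\{|z-f(\xi)|\le1\}$. These arrive at rate 1 and have the law prescribed by Assumption 2. Stop at time $R/(2\lambda)$, where $R=\lceil200\lambda T\rceil$. By Markov's inequality, $T$ samples have arrived by then with probability at least $0.99$.

Let $U_i^0,U_i^*,U_i^1$ be the three possible bands over $\Xi_i$. By (7),
$$U_i^0\cap U_i^1\subseteq U_i^*\subseteq U_i^0\cup U_i^1.\tag{9}$$
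Call a Poisson point in $U_i^\alpha\setminus U_i^{1-\alpha}$ an *$i$-mark of type $\alpha$*, whether or not it is fed. The $i$-marks have total rate at most $\lambda$. They are independent of all other points.

*Step 2: isolating the marks.* Divide time into $R$ intervals of length $1/(2\lambda)$, which have depth 0. Consider their dyadic subintervals down to depth $J=\lceil\log_2(100R)\rceil$. Let $G_i$ be the event that no interval of depth $J$ contains two or more $i$-marks. Then $\Pr(G_i^c)\le R2^{-J}\le0.01$.

On $G_i$, bisect repeatedly every interval containing two or more $i$-marks. This gives a partition into *leaves*, each with at most one $i$-mark. If a leaf of positive depth contains a mark, so does its sibling interval.

*Step 3: four chains.* Fix $i$, the bits $x_j$ with $j\ne i$, and a configuration of $i$-marks in $G_i$. The states at the ends of the leaves form a Markov chain. Denote its law by $P^0$, $P^1$ or $P^*$, according to the perturbation used on $\Xi_i$. Denote it by $P^\emptyset$ when, over $\Xi_i$, only the points of $U_i^0\cap U_i^1$ are fed. By (9), the four chains differ only in which marks are fed.

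A marked leaf has two possible transition laws from its initial state, with and without the mark. Let $\Sigma_\alpha$ be the sum of their squared Hellinger distances over the leaves with a mark of type $\alpha$. Put $\sigma_\alpha=\mathbb E_{P^\alpha}\Sigma_\alpha$. Lemma 4.1 and Markov's inequality give
$$\mathrm{TV}(P^\alpha,P^\emptyset)\le\sqrt{2\delta}+\sigma_\alpha/\delta,\qquad\text{and hence}\qquad P^\emptyset(\Sigma_\alpha>\delta)\le\sqrt{2\delta}+2\sigma_\alpha/\delta.$$
The sum that compares $P^\emptyset$ with $P^*$ is at most $\Sigma_0+\Sigma_1$. Applying Lemma 4.1 to this pair with threshold $2\delta$, and then the triangle inequality, we obtain
$$\mathrm{TV}(P^0,P^*)\le7\sqrt\delta+3(\sigma_0+\sigma_1)/\delta.\tag{10}$$

*Step 4: one interval.* Now fix $x$ and run the estimator under $f_x$, without conditioning on the marks. Let $I$ be a dyadic interval of depth $j$, and put $\pi=\lambda|I|=2^{-j-1}$. Let $Z_i$ be the configuration of $i$-marks in $I$.

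Starting $I$ in state $m$, let $\Pi(m)$ be the law of the state at the end of $I$, and let $\Pi_i(m,\zeta)$ be that law given $Z_i=\zeta$. Put
$$d_i(m)=\mathbb E\,\mathcal H^2\big(\Pi_i(m,Z_i),\Pi(m)\big),\qquad e_i(m)=\mathbb E\,\mathcal H^2\big(\Pi_i(m,Z_i),\Pi_i(m,\emptyset)\big).$$
By (8), $\sum_id_i(m)\le S'/2$. Since $\Pr(Z_i=\emptyset)\ge1-\pi\ge1/2$, we have $\mathcal H^2(\Pi_i(m,\emptyset),\Pi(m))\le2d_i(m)$. The triangle inequality then gives $e_i\le6d_i$. Thus, for every $m$,
$$e_i(m)\le\pi,\qquad\sum_ie_i(m)\le3S'.\tag{11}$$

For $j\ge1$, let $F_i$ be the event that the sibling of $I$ contains an $i$-mark. These events are independent, and $\Pr(F_i)\le\pi$. Let $M$ be the state at the start of $I$, let $\mu$ be its law, and let $\mu_i$ be its law given $F_i$. Indices with $\Pr(F_i)=0$ can be ignored.

The configuration $Z_i$ is independent of $(M,1_{F_i})$. By Step 2, the contribution of $I$ to $\mathbb E[1_{G_i}\Sigma_{x_i}]$ is therefore at most $\mathbb E[1_{F_i}e_i(M)]$. Use the pointwise inequality $\mu_i\le2\mu+2(\sqrt{\mu_i}-\sqrt\mu)^2$ together with (11):
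$$\sum_i\mathbb E[1_{F_i}e_i(M)]\le6\pi S'+2\pi\sum_i\Pr(F_i)\,\mathrm{KL}(\mu_i\|\mu)\le8\pi S'.$$
The last inequality follows from $\Pr(F_i)\mathrm{KL}(\mu_i\|\mu)\le\mathrm I(M;1_{F_i})$ and (8). For $j=0$, (11) bounds the contribution directly by $3S'\le8\pi S'$.

*Step 5: summation.* There are $R2^j$ intervals of depth $j$, so for every $x$,
$$\sum_i\mathbb E[1_{G_i}\Sigma_{x_i}]\le4RS'(J+1).$$
Average over uniform $x$, uniform $i$ and the $i$-marks. The mean of $1_{G_i}(\sigma_0+\sigma_1)$ is at most $8RS'(J+1)/n$. On the other hand, correctness of the estimator forces the mean of $1_{G_i}\mathrm{TV}(P^0,P^*)$ to be at least $1/3-0.02-0.01>0.3$.

Take $\delta=10^{-3}$ in (10), so that $7\sqrt\delta<0.23$. It follows that $RS'(J+1)$ is at least an absolute constant times $n$. Since $R\le203\lambda T$, this proves the theorem. ∎

### 4.2 Construction of the functions

**Lemma 4.2.** For $u\in[2\rho,4\rho]$ there are $n\ge c\rho^{-d}/V(\eta)$ pairs $p_i,q_i\in\Xi$ such that
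$$\|p_i-q_i\|=u,\qquad\|p_i-q_j\|\ge(1+12\eta)u\quad(i\ne j).$$

*Proof.* Choose a unit vector $a$ for which $K=K(a,\eta)$ has volume at most $2V(\eta)$. Consider the convex body of linear functionals
$$\mathcal C=\{\nu:\|\nu\|_*\le1,\ \nu(a)\ge1-\eta\}.$$

We first show that, for $y\notin K$, the values $\nu(y)$ with $\nu\in\mathcal C$ fill an interval of length at least $\eta$. Let $\nu_0$ and $\nu_\pm$ be norming functionals of $a$ and $a\pm y$. Put $s=2-\nu_+(a)-\nu_-(a)\ge0$, so that $(\nu_+-\nu_-)(y)>2\eta+s$. With $\theta=\eta/(\eta+s)$, both functionals $(1-\theta)\nu_0+\theta\nu_\pm$ lie in $\mathcal C$, and their values at $y$ differ by at least $\eta$.

Let $\bar\nu$ be the centroid of $\mathcal C$. The Minkowski–Radon inequality [13] states that the distance from the centroid of a convex body in $\mathbb R^d$ to a supporting hyperplane is at least $1/(d+1)$ of the width in that direction. Put $\Lambda=13(d+1)$. For $y\in\ker\bar\nu\setminus\Lambda K$, some $\nu\in\mathcal C$ therefore has $\nu(y)\ge13\eta$. This gives $\|a+y\|\ge1+12\eta$.

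Let $Y$ be a maximal subset of $B\cap\ker\bar\nu$ whose nonzero differences lie outside $\Lambda K$. Then $B\cap\ker\bar\nu\subseteq Y+\Lambda K$. Since $\bar\nu(a)\ge1/2$, every point of $B/3$ is the sum of a point of $B\cap\ker\bar\nu$ and a point of $[-a,a]\subseteq K$. Thus $B/3\subseteq Y+(\Lambda+1)K$, and $|Y|\ge c/V(\eta)$.

Finally, choose at least $c\rho^{-d}$ points $v$, at mutual distances at least $5u$, with $v+2uB\subseteq\Xi$. The pairs $(v+uy+ua,\ v+uy)$, $y\in Y$, have the required properties. ∎

**Lemma 4.3.** In each of Cases I and II there is a family satisfying (7), with $n\ge cQ$ and $\lambda=C/T_0$, for which all $f_x$ and $f_{x,i}$ lie in the class. For some number $\gamma$, the target is at most $\gamma$ for every $f_x$ and at least $\gamma+3\eta$ for every $f_{x,i}$.

*Proof. Case I.* Put $u=4\rho/(1+12\eta)$ and $b=3\eta u$, so that $\rho=u/4+b$. With the pairs of Lemma 4.2, define
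$$f_0(\xi)=\tfrac12\big(u-\min_i\|\xi-p_i\|\big)_+,$$
$$\psi_i^1(\xi)=\big(b-\tfrac12\|\xi-p_i\|\big)_+,\qquad\psi_i^0(\xi)=-\big(b-\tfrac12\|\xi-q_i\|\big)_+,\qquad\psi_i^*=\psi_i^0+\psi_i^1.$$
By the triangle inequality, the $2n$ points are at least $12\eta u=4b$ apart. The sets on which the bumps are nonzero are therefore disjoint. All the resulting functions lie in $\mathcal F_1$, and (7) holds with $\lambda=C/T_0$.

For all $p,q$,
$$f_0(p)-f_0(q)-\tfrac14\|p-q\|\le\tfrac12\min(u,\|p-q\|)-\tfrac14\|p-q\|\le u/4.\tag{12}$$
Hence $f_x(p)-f_x(q)-\frac14\|p-q\|\le u/4+b=\rho$, except possibly when $p$ lies in an active bump at some $p_i$ and $q$ lies in an active bump at some $q_j$. In that case $i\ne j$. With $r=\|p-p_i\|+\|q-q_j\|$, the same expression is at most
$$u/2+2b-r/2-(u+4b-r)/4\le\rho.$$
Thus $\gamma_\rho(f_x)\le1/4$. On the other hand,
$$f_{x,i}(p_i)-f_{x,i}(q_i)=u/2+2b=\rho+(1/4+3\eta)u,$$
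so $\gamma_\rho(f_{x,i})\ge1/4+3\eta$.

*Case II.* Let $f_0=\ell/2$, where $\ell$ is linear and $\|\ell\|_*=\ell(a)=\|a\|=1$. Fix a smooth $\phi$ with values in $[0,1]$ that equals 1 for $\|\xi\|_2\le1/2$ and 0 for $\|\xi\|_2\ge1$. Choose $\beta>0$ so that the Hessian of $\beta\phi$ has norm at most 1. Put
$$b_1=\max\partial_a\phi,\quad b_2=\max\|\nabla\phi\|_*,\quad\kappa=2b_2/b_1\ge2,\quad s=6\eta/(\beta b_1).$$
Take $n\ge c\eta^{-d}$ disjoint Euclidean balls in $\Xi$ of radius $\kappa s$, with centers $v_i$, and define
$$\psi_i^0=0,\qquad\psi_i^*(\xi)=\beta s^2\phi\Big(\frac{\xi-v_i}{s}\Big),\qquad\psi_i^1(\xi)=\beta s^2\phi\Big(\frac{\xi-v_i}{\kappa s}\Big).$$
The narrow bump lies below the wide one, so (7) holds with $\lambda=C\eta^{d+2}$. For small $\eta$, all the resulting functions lie in $\mathcal F_2$. Finally,
$$\gamma_0(f_x)\le\tfrac12+\beta sb_2/\kappa=\tfrac12+3\eta,\qquad\gamma_0(f_{x,i})\ge\tfrac12+\beta sb_1=\tfrac12+6\eta.\qquad∎$$

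### 4.3 Sliding windows and recurrent data

When it is given the constant noise bound $\varepsilon+\rho/2$, Algorithm 3 of [1] returns (1) restricted to $|t-t'|\le\overline N$.

**Proposition 4.1.** If this windowed estimate meets the requirement of Problem 2.1 in Case I after $T$ samples, then $T\overline N\ge cT_0^2$.

*Proof.* Take $\varepsilon=1$ and $f=f_0+\psi_1^*$ from Case I of Lemma 4.3, so that $\gamma_\rho(f)\ge1/4+3\eta$. By (12), a pair of samples can give a ratio above $1/4$ only if one lies above $f_0+1$ and the other below $f_0-1$. Each of these events has probability at most $\lambda$ per sample. Such a pair occurs within a window with probability at most $2T\overline N\lambda^2$, and this must be at least $2/3$. ∎

On dense deterministic data the window can fail altogether. If $\|\xi_{t+1}-\xi_t\|\le\rho/\overline N$ for all $t$, it returns 0 for every $f\in\mathcal F_1$.

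Proposition 3.1 avoids this failure by using density in the whole domain. The next result shows that mere recurrence of the data would not be enough.

**Proposition 4.2.** Consider noise-free records from functions in $\mathcal F_1$ that visit finitely many regressors, each infinitely often. Suppose that on every such record a deterministic estimator is eventually within $\eta$ of the off-line value (1) with $\varepsilon=0$. Then it uses at least $c\rho^{-d}/V(\eta)$ bits.

*Proof.* Take $f=f_0+\sum_i\psi_i^*$ from Case I. For each $x$, form a record of period $n$ that visits $p_i$ if $x_i=1$ and $q_i$ otherwise. On these points $f=f_x$, so the off-line value is at most $1/4$.

If $S<n$, two of the $2^n$ runs share a state at each multiple of $n$. Some fixed pair of runs does so infinitely often. Switch between their records at each such time. The new record is recurrent and contains both $p_i$ and $q_i$ for some $i$, so its off-line value is at least $1/4+3\eta$. Its state always equals that of one of the two original runs, so its output is eventually at most $1/4+\eta$. This is a contradiction. ∎

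### 4.4 The optimal trade-off

We can now answer Problem 2.1.

**Theorem 4.2.** Let Assumptions 1 and 2 hold. For every dimension and norm there are $c,C>0$ such that, in both Cases I and II, for $0<\eta,\rho\le c$ and $S\ge CL$,
$$c\,T_0\Big(1+\frac{Q}{SL}\Big)\ \le\ T^*(S)\ \le\ C\,T_0L^2\Big(1+\frac{QL^2}{S}\Big).$$
The upper bound is attained by deterministic estimators that do not know $\varepsilon$. The lower bound holds for randomized estimators, even if they know that $\varepsilon=1$.

*Proof.* The upper bound is given by Lemmas 3.3 and 3.4. For the lower bound, take the family of Lemma 4.3 and compare the estimate with $\gamma+3\eta/2$. This gives a test to which Theorem 4.1 applies, and in particular $T\ge cT_0$.

If $\lambda T\ge Q$, then $T\ge cT_0Q$ and we are done. Otherwise both logarithms in Theorem 4.1 are $O(L)$, by Lemma 2.1. Since $S\ge CL$, we obtain $\lambda TSL\ge cQ$, that is, $T\ge cT_0Q/(SL)$. ∎

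Up to logarithmic factors, $Q$ bits are thus as good as unlimited memory. Below that level, the optimal product of data length and memory is as follows.

| Problem | $T^*(S)\cdot S$ |
|---|---|
| Case I, 2-norm | $\rho^{-(2d+1)}\eta^{-(3d+1)/2}$ |
| Case I, $\infty$-norm | $\rho^{-(2d+1)}\eta^{-2d}$ |
| Case II, any norm | $\eta^{-(2d+2)}$ |

By Lemma 2.1, every norm lies between the first two rows in Case I. The window needs $T\overline N\ge c(\eta\rho)^{-(2d+2)}$. For every norm this exceeds $T_0Q$ by a factor of at least $c\rho^{-1}\eta^{-2}$.

Theorem 4.2 leaves the exact logarithmic factors open, and it concerns independent regressors, which closed-loop data need not be. The guarantee (6) holds for any data whose epochs are complete, but the time a given closed loop takes to complete an epoch depends on the plant and on the reference.
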